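# A variation diminishing characterization of robust Bernstein regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when a robust regression estimator with Bernstein weights can show a peak or a valley that is absent from the data. We call a loss tilted convex if its derivative is an exponential times a nondecreasing function. For such a loss, with the smallest minimizer selected, the fitted curve is a monotone reparametrization of the polygon through the binwise estimates, for every sample and every order. Conversely, under mild equivariance and continuity axioms, a location estimator whose Bernstein smoother never creates a peak or a valley must minimize a tilted convex loss. Every continuously differentiable loss outside this class creates a valley from some unimodal, equally spaced data at all large orders. Symmetric bounded losses and the Cauchy loss can create arbitrarily many peaks. We also obtain the corresponding classification for even kernels that are positive near zero and vanish at infinity.

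**Keywords:** nonparametric regression; Bernstein polynomial; robust estimation; total positivity; variation diminishing property

**Mathematics Subject Classification:** 62G08, 62G35, 41A36, 15B48

## 1. Introduction

A nonparametric regression curve is usually read through its features: where it rises, where it falls, and how many peaks it has. This reading presumes that the smoother has not produced those features itself. When the data contain outliers, local averages are replaced by local versions of the M-estimators of Huber [1]. The smoother is then nonlinear, and the presumption needs a new justification.

Bernstein polynomials entered density estimation with Vitale [2] and were studied in regression by Tenbusch [3] and by Slaoui and Jmaei [4]. Recently, Semmar et al. [5] combined Bernstein weights with a robust loss, studied the asymptotic behavior of the resulting estimator, and applied it to daily pollution series. One of the best known properties of Bernstein polynomials is that they diminish variation (Schoenberg [6]). We ask whether the robust estimator keeps this property, and for which losses.

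The linear theory is well developed. It rests on total positivity (Karlin [7]) and has a geometric form in the corner cutting algorithms of Goodman and Micchelli [8]. It underlies the mode counting methods of Silverman [9] and of Chaudhuri and Marron [10]. Pinelis [11] proved that the Nadaraya–Watson estimator preserves monotonicity exactly when its kernel is log-concave. For general objective functions, Athey [12] gave single crossing conditions for the monotonicity of optimizers.

These results do not count the peaks of a robust fit. For a convex loss, the classical theorem can be applied to the estimating equation, and it bounds the number of crossings of each fixed level. However, a rising curve may have any number of small peaks while crossing each level at most three times. Different levels must therefore be controlled together.

Our contribution is a variation diminishing theorem that does this, together with its converses. For tilted convex losses, including the Huber, absolute and quantile losses, every oscillation of the fit is matched by an oscillation of the data that is at least as large. Under the axioms (H3) below, no other location estimator has this property, apart from the choice among tied minimizers. For continuously differentiable losses, the converse already holds with one observation per bin. To our knowledge, these results are new beyond the linear case and the preservation of monotonicity.

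Several ingredients come from earlier work. Our key lemma uses the bidiagonal factorization behind corner cutting. The passage from the mean-type property to an estimating function follows Barczy and Páles [13]. The exponential factor is the additive counterpart of the power factor in the homogeneous quasideviation means of Páles [14], and is related to the aggregation condition of Quah and Strulovici [15].

Section 2 introduces the model. Section 3 gives the assumptions and results, Section 4 gives exact examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Robust smoothing with Bernstein weights

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be any data, listed so that $X_1\le\dots\le X_n$. Tied design points may be listed in any order. Given weights $W(x,z)\ge0$ and a location functional $T$, put

$$\widehat\mu_x=\sum_{i=1}^nW(x,X_i)\,\delta_{Y_i},\qquad \widehat\theta_x=T(\widehat\mu_x),\tag{2.1}$$

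at every $x$ where $\widehat\mu_x\ne0$. For a loss $\rho$, let

$$R_\mu(\theta)=\int\rho(y-\theta)\,\mu(dy),$$

and let $T_\rho(\mu)$ be the smallest minimizer of $R_\mu$. The estimator of [5] corresponds to $T=T_\rho$ and the Bernstein weights of order $m\ge2$,

$$W_m(x,z)=\binom{m-1}{k}x^k(1-x)^{m-1-k},\qquad x\in[0,1],\quad \frac km<z\le\frac{k+1}m.\tag{2.2}$$

The $m$ intervals in (2.2) are called bins.

This paper uses the following notions.

- A *zigzag* of length $r\ge2$ of a function or sequence $g$ is a list $x_1<\dots<x_r$ along which the increments of $g$ are nonzero and alternate in sign. Its points are alternately *high* and *low*.
- A *peak* is a zigzag low–high–low, and a *valley* is a zigzag high–low–high. We say that $g$ has at least $\kappa$ peaks if it has a zigzag of length $2\kappa+1$ that starts low. It is *unimodal* if it has no valley.
- A smoother is *$r$-faithful* if, for all data, whenever the fit has a zigzag of length at most $r$, the sequence $(Y_i)$ has one of the same length and initial direction.
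- The weights are *totally positive of order $r$*, written $TP_r$, if $\det[W(x_i,z_j)]_{i,j\le k}\ge0$ for all $k\le r$, $x_1<\dots<x_k$ and $z_1<\dots<z_k$.

Thus 2-faithful means that monotonicity is preserved. A 3-faithful smoother, in addition, creates no peak and no valley. The Bernstein weights are $TP_r$ for every $r$ [7].

## 3. Assumptions and main results

Every loss is assumed to satisfy (H1). The other assumptions are imposed only where stated.

**H1:** $\rho$ is continuous, $\rho(0)=0$, and $\rho(u)>0$ for $u\neq0$. It is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

**H2:** $\rho$ is *tilted convex*: there are $\gamma\in\mathbb R$ and a nondecreasing function $\psi_0$, with $u\psi_0(u)>0$ for $u\ne0$, such that
$$\rho(u)=\int_0^ue^{\gamma v}\psi_0(v)\,dv.$$

**H3:** $T$ is a real functional on nonzero, finitely supported positive measures. It is unchanged when the measure is multiplied by a positive constant, and it is translation equivariant. Moreover, $T(\delta_0+\varepsilon\delta_y)\to0$ as $\varepsilon\downarrow0$, uniformly for bounded $y$.

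**H4:** $W(x,z)=K(x-z)$, where $K\ge0$ is even, positive near $0$, and tends to $0$ at infinity.

Convex losses satisfy (H2) with $\gamma=0$. Assumption (H3) holds for trimmed means. It also holds for every $T_\rho$, since $\rho(-T_\rho(\delta_0+\varepsilon\delta_y))\le\varepsilon\rho(y)$.

Under (H2), take $\psi_0$ left-continuous and set

$$S_c(\mu)=\int e^{\gamma y}\psi_0(y-c)\,\mu(dy).$$

Call a nonzero finite measure *admissible* if this integral converges absolutely for all $c$. The function $c\mapsto S_c(\mu)$ is then nonincreasing and right-continuous. For finitely supported $\mu$ we have $R_\mu'(c)=-e^{-\gamma c}S_c(\mu)$ almost everywhere, and hence

$$T_\rho(\mu)>c\iff S_c(\mu)>0.\tag{3.1}$$

We use (3.1) to define $T_\rho$ on all admissible measures.

**Theorem 3.1.** *Assume (H2), and let $W$ be $TP_r$ and measurable in $z$. Let $\lambda$ be a $\sigma$-finite measure on a Borel set $Z\subset\mathbb R$, and let $(\mu_z)_{z\in Z}$ be a measurable family of admissible measures. Put*

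$$\nu_x=\int W(x,z)\,\mu_z\,\lambda(dz),\qquad g(x)=T_\rho(\nu_x),\qquad G(z)=T_\rho(\mu_z),$$

*where $g$ is defined when $\nu_x$ is admissible. For every zigzag $x_1<\dots<x_r$ of $g$ and every $\eta>0$, there are $z_1<\dots<z_r$ such that*

$$G(z_j)>g(x_j)-\eta\ \text{ at the high points},\qquad G(z_j)\le g(x_j)\ \text{ at the low points}.$$

For the Bernstein estimator, let $\vartheta_1,\dots,\vartheta_q$ be the values of $T_\rho$ on the responses of the nonempty bins, in their natural order. Let $\Pi:[1,q]\to\mathbb R$ interpolate these values linearly.

**Corollary 3.1.** *Assume (H2). For all data and every $m\geq2$, there is a nondecreasing function $\tau$ such that the Bernstein estimator satisfies*

$$\widehat\theta_x=\Pi(\tau(x))\tag{3.2}$$

*wherever it is defined. The same holds with the polygon through $Y_1,\dots,Y_n$ in place of $\Pi$. In particular, the fit has no more peaks, no more valleys and no larger total variation than either sequence. It has at most $\lfloor(m-1)/2\rfloor$ peaks, whatever the sample size.*

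The statement is deterministic, so it also applies when $m$ or a global scale of the loss is chosen from the data. The next corollary shows that smoothing bias cannot create features either.

**Corollary 3.2.** *Assume (H2). Let $X\in(0,1]$, and suppose that the law of $Y$ and its conditional laws $Q_z$ given $X=z$ are admissible. Then the population curve*

$$x\longmapsto T_\rho\Big(\int W_m(x,z)\,Q_z\,P_X(dz)\Big),\qquad 0<x<1,$$

*has no more peaks, no more valleys and no larger total variation than the robust regression function $z\mapsto T_\rho(Q_z)$.*

We now turn to the converses. By a *sample* we mean a nonzero, finitely supported measure with positive integer masses.

**Theorem 3.2.** *Let $T$ satisfy (H3). Suppose that its Bernstein smoother is 3-faithful for one order $m\ge2$.*

*i) There is a tilted convex loss whose risk is minimized by $T(\mu)$ for every sample $\mu$.*

*ii) If $T=T_\rho$, then $\rho$ itself is tilted convex.*

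**Remark 3.1.** If $\gamma\ne0$, the derivative of the loss grows at least exponentially on one side. Hence a Lipschitz tilted convex loss is convex, and a bounded loss is never tilted convex. An even tilted convex loss is also convex, because both $e^{\gamma u}\rho'(u)$ and $e^{-\gamma u}\rho'(u)$ are then positive and nondecreasing on $(0,\infty)$. Among even losses, and among Lipschitz losses, the Bernstein smoother is therefore 3-faithful exactly when the loss is convex.

The proof of Theorem 3.2 uses many observations in two bins. The next result shows that the failure also occurs in the most regular design.

**Theorem 3.3.** *Let $n=m$ and $X_i=(i-\frac12)/m$, and use $T_\rho$ with the Bernstein weights.*

*i) Suppose that $\rho$ is continuously differentiable and not tilted convex. For all large $m$, there is a unimodal sequence $(Y_i)$ whose fit has a valley.*

*ii) Suppose that $\rho(\Lambda u)/\rho(\Lambda)\to1$ as $\Lambda\to\infty$, for every $u\ne0$. For each $\kappa\geq1$ and all large $m$, there is a unimodal sequence $(Y_i)$ whose fit has at least $\kappa$ peaks.*

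Part ii) covers every even bounded loss, including those of Tukey, Hampel and Welsch. It also covers the Cauchy loss $\log(1+u^2)$. Finally, the condition on the weights in Theorem 3.1 is sharp at each order.

**Theorem 3.4.** *Consider the smoother (2.1) with $T=T_\rho$.*

*i) Under (H2), and for $r\ge2$, it is $r$-faithful if and only if $W$ is $TP_r$.*

*ii) Under (H4), and for $r\ge3$, it is $r$-faithful if and only if $\rho$ is tilted convex and $W$ is $TP_r$.*

For the quadratic loss, kernel weights and $r=2$, part i) is the theorem of Pinelis [11] in determinantal form. By Schoenberg [16], Gaussian, logistic and Laplace kernels are totally positive of all orders, while no compactly supported density is.

## 4. Examples

The following calculations are exact.

### 4.1. A redescending loss

Take $m=2$, $X_i=i/10$, and the unimodal responses

$$Y=(0,0,4,4,4,8,8,8,0,0).$$

The values $0$, $4$ and $8$ receive weights $2$, $3(1-x)$ and $3x$. With Tukey's biweight loss and a cutoff of at most $2$, the fit is the heaviest value. Table 1 shows that this produces a valley, while the two convex losses give monotone fits.

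**Table 1.** Bernstein fits to the same unimodal data.

| Loss | Fitted curve |
|---|---|
| Quadratic | $12(1+x)/5$ |
| Absolute | $4$ on $[0,5/6]$, then $8$ |
| Tukey | $4$ on $[0,1/3)$, $0$ on $[1/3,2/3]$, then $8$ |

### 4.2. A trimmed mean

Take $m=2$, $X_i=i/8$ and $Y=(4,4,-4,-4,-1,-1,1,3)$, which has no peak. The locally weighted interquartile mean equals $0$, $1/2$ and $0$ at $x=0$, $1/2$ and $1$. The fit therefore has a peak.

### 4.3. A faithful loss that is not convex

The loss $\rho(u)=1-(1+u)e^{-u}$ satisfies (H2) with $\gamma=-1$ and $\psi_0(u)=u$. Its estimator is

$$\widehat\theta_x=\frac{\sum_iW_m(x,X_i)\,Y_i\,e^{-Y_i}}{\sum_iW_m(x,X_i)\,e^{-Y_i}}.$$

The weight of a response vanishes as that response tends to $+\infty$, and the smoother is faithful at every order. The price is exponential sensitivity to low outliers, which Remark 3.1 shows to be unavoidable.

## 5. Conclusions

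We have shown that the robust Bernstein estimator diminishes variation exactly for tilted convex losses, and that it then has the representation (3.2). For even or Lipschitz losses, the condition is convexity. This gives a finite-sample reason to prefer the Huber or quantile loss to a redescending one when the shape of the curve is to be interpreted. It does not make every fitted peak significant, since peaks due to noise may survive smoothing.

Our results concern global minimizers. Local minimizers returned by iterative algorithms remain to be studied. We also leave open whether differentiability can be removed from Theorem 3.3 i).

## A. Appendix

We first recall two published results.

**Factorization** (Cryer [17]). A square matrix whose minors are all nonnegative is a product of nonnegative upper and lower bidiagonal matrices.

**Separation** (Páles; see [13, Theorem 2.3]). Let $A$ and $B$ be disjoint subsemigroups of an Abelian semigroup. The core of $A$ consists of those $a\in A$ such that, for every $s$, we have $na+s\in A$ for some $n$. If both cores are nonempty, there is an additive real function $F$ with $F\ge0$ on $A$ and $F\le0$ on $B$, and these inequalities are strict on the cores.

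We also use two immediate consequences of (H1), for finitely supported measures.

**(F1)** All minimizers lie in the convex hull of the atoms. If $\mu_k\to\mu\neq0$ on a fixed finite set, every limit point of minimizers for $\mu_k$ is a minimizer for $\mu$.

**(F2)** Adding positive mass at a minimizer makes it the unique minimizer.

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $A$ be an $r\times n$ matrix with nonnegative minors. Let $f_1,\dots,f_r\in\mathbb R^n$ satisfy $f_j+f_{j+1}\le0$ coordinatewise for $j<r$, and $(Af_j)(j)>0$ for every $j$. Then there are $i_1<\dots<i_r$ with $f_j(i_j)>0$ for every $j$.*

*Proof.* Pad $A$ and the vectors with zeros so that $A$ is square, and factor $A$ into nonnegative bidiagonal matrices. Each factor preserves the inequalities $f_j+f_{j+1}\le0$. By induction, it suffices to show that increasing indices can be pulled back through one factor $E$.

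Let $h_j+h_{j+1}\le0$ and $(Eh_j)(i_j)>0$, with $i_1<\dots<i_r$. If $E$ is upper bidiagonal, then $h_j(i_j')>0$ for some $i_j'\in\{i_j,i_j+1\}$. Thus

$$i_j'\le i_j+1\le i_{j+1}\le i_{j+1}'.$$

The equality $i_j'=i_{j+1}'$ is impossible, since $h_j$ and $h_{j+1}$ cannot both be positive at one index. The lower bidiagonal case is symmetric. At the last step no padded index is selected, because the $f_j$ vanish there. □

We may assume that $\eta<|g(x_{j+1})-g(x_j)|$ for all $j<r$. Put $c_j=g(x_j)-\eta$ at the high points and $c_j=g(x_j)$ at the low points. The level of each high point then exceeds the levels of its neighbors. For $\varepsilon>0$, define

$$u_j(z)=S_{c_j}(\mu_z),\qquad \widetilde u_j(z)=u_j(z)-\varepsilon\,\mu_z(\mathbb R)\,\mathbb I_{\{u_j(z)\le0\}}.$$

Let $f_j=\widetilde u_j$ at the high points and $f_j=-\widetilde u_j$ at the low points. For fixed $z$, the map from $u_j$ to $\widetilde u_j$ is increasing and does not depend on $j$. Since $S_c$ is nonincreasing in $c$, we have $f_j+f_{j+1}\le0$. By (3.1), the inequality $f_j(z)>0$ means $G(z)>c_j$ at a high point and $G(z)\le c_j$ at a low point.

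We claim that, for small $\varepsilon$,

$$\int W(x_j,z)f_j(z)\,\lambda(dz)>0,\qquad j=1,\dots,r.\tag{A.1}$$

Indeed, $\int W(x_j,z)u_j(z)\,\lambda(dz)=S_{c_j}(\nu_{x_j})$. At a high point this is positive, and the correction is $O(\varepsilon)$. At a low point it is nonpositive. The set $\{u_j\le0\}$ then has positive measure under $W(x_j,z)\lambda(dz)$, so the correction makes (A.1) strict.

Draw independent points from a strictly positive probability density $p$ with respect to $\lambda$. By the strong law of large numbers, there are $\zeta_1\le\dots\le\zeta_n$ such that

$$\sum_{l=1}^n\frac{W(x_j,\zeta_l)}{p(\zeta_l)}\,f_j(\zeta_l)>0,\qquad j=1,\dots,r.$$

The matrix $[W(x_j,\zeta_l)/p(\zeta_l)]$ has nonnegative minors. Lemma A.1 gives $z_1\le\dots\le z_r$ with $f_j(z_j)>0$. These points are distinct because $f_j+f_{j+1}\le0$. □

### A.2. Proof of Corollaries 3.1 and 3.2

Apply Theorem 3.1 with counting measure on the nonempty bins, taking for $\mu_z$ the sum of the point masses at the responses in bin $z$. Here $G$ has finitely many values. For small $\eta$, we therefore have $G(z_j)\ge g(x_j)$ at the high points.

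We first construct $\tau$ on a finite set of evaluation points. If the fit is constant on this set, (3.1) and the linearity of $S_c$ place its value between $\min\vartheta_i$ and $\max\vartheta_i$. A constant $\tau$ then suffices.

Otherwise, divide the fitted values into maximal monotone stretches. The ends of these stretches form a zigzag, with values $v_1,\dots,v_r$. There are $i_1<\dots<i_r$ such that $\vartheta_{i_j}\ge v_j$ at the high points and $\vartheta_{i_j}\le v_j$ at the low points. On $[i_j,i_{j+1}]$, the continuous function $\Pi$ crosses the whole interval between $v_j$ and $v_{j+1}$ in the required direction. First hitting times give $\tau$ on the $j$-th stretch. A turning point may be assigned to either adjacent stretch.

Each such finite assignment extends to a nondecreasing step function. The nondecreasing maps into $[1,q]$ form a compact set under pointwise convergence, and the conditions $\Pi(\tau(x))=\widehat\theta_x$ are closed. The finite intersection property gives (3.2).

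For the polygon through the responses, use instead $Z=\{1,\dots,n\}$, $\mu_i=\delta_{Y_i}$ and the weights $W_m(x,X_i)$. The bound on the number of peaks follows from $2\kappa+1\le q\le m$.

For Corollary 3.2, take $\lambda=P_X$ and $\mu_z=Q_z$. Theorem 3.1 transfers every zigzag, with a loss of at most $\eta$ on each increment. Total variation is the supremum of the sums of absolute increments over zigzags, so it remains to let $\eta\downarrow0$. □

### A.3. Proof of Theorem 3.2

Call $T$ *internal* if, for all samples $\mu,\mu'$,

$$\min\{T(\mu),T(\mu')\}\le T(\mu+\mu')\le\max\{T(\mu),T(\mu')\}.\tag{A.2}$$

Place the sample $\mu$ in the first bin in increasing order, and $\mu'$ in the last bin in decreasing order. The responses have no valley. The fitted values at $x=0,\frac12,1$ are $T(\mu)$, $T(\mu+\mu')$ and $T(\mu')$. Faithfulness gives the first inequality in (A.2), and reversing the two orders gives the second. The theorem now follows from the next lemma.

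**Lemma A.2.** *If $T$ satisfies (H3) and is internal, then conclusions i) and ii) of Theorem 3.2 hold.*

*Proof. Step 1: an estimating function.* The sets $A=\{T>0\}$ and $B=\{T\le0\}$ are disjoint subsemigroups of the semigroup of samples. Let $u>0$. By (H3), for each $y$ we have $n\delta_u+\delta_y\in A$ for large $n$. Adding such samples shows that $\delta_u$ is in the core of $A$. Similarly, $\delta_{-u}$ is in the core of $B$.

Let $F$ be given by the separation theorem, and put $\psi(y)=F(\delta_y)$. Then $u\psi(u)>0$ for $u\ne0$. By translation equivariance,

$$T(\mu)>c\ \Rightarrow\int\psi(y-c)\,d\mu\ge0,\qquad T(\mu)\le c\ \Rightarrow\int\psi(y-c)\,d\mu\le0.\tag{A.3}$$

For each $L$, (H3) gives one $n$ such that $n\delta_1+\delta_y\in A$ and $n\delta_{-1}+\delta_y\in B$ for all $|y|\le L$. Hence $-n\psi(1)\le\psi(y)\le n|\psi(-1)|$ for these $y$, and $\psi$ is locally bounded.

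*Step 2: the exponential factor.* For all $u,t,h>0$,

$$\frac{\psi(u+h)}{\psi(u)}\cdot\frac{\psi(-t-h)}{\psi(-t)}\ge1.\tag{A.4}$$

Otherwise there are positive integers $a,b$ with

$$\frac{|\psi(-t-h)|}{\psi(u)}<\frac ba<\frac{|\psi(-t)|}{\psi(u+h)}.$$

For $\mu=a\delta_{-t}+b\delta_{u+h}$, (A.3) would then give both $T(\mu)\le0$ and $T(\mu)>h$.

Define

$$\beta(h)=\inf_{u>0}\log\frac{\psi(u+h)}{\psi(u)},\qquad \alpha(h)=\inf_{t>0}\log\frac{\psi(-t-h)}{\psi(-t)}.$$

By (A.4), these functions are finite and $\alpha+\beta\ge0$. They are superadditive, and by local boundedness they are at most some $C>0$ on $(0,1]$. For $0<h\le1$ and $M=\lfloor1/h\rfloor$,

$$\beta(h)\le\beta(Mh)/M\le2Ch,$$

and the same holds for $\alpha$. Thus $|\alpha(h)|,|\beta(h)|\le2Ch$ on $(0,1]$.

Choose $h_k\downarrow0$ such that $\beta(h_k)/h_k$ converges, say to $\gamma$. Write any $h>0$ as $N_kh_k+e_k$, with $N_k$ an integer and $0<e_k\le h_k$. Superadditivity gives

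$$\beta(h)\ge N_k\beta(h_k)-2Ch_k\to\gamma h,\qquad \alpha(h)\ge-N_k\beta(h_k)-2Ch_k\to-\gamma h.$$

It follows that $e^{-\gamma u}\psi(u)$ is nondecreasing on $\mathbb R\setminus\{0\}$. Hence $\widetilde\rho(u)=\int_0^u\psi$ is tilted convex. By (A.3), its risk under a sample $\mu$ is nonincreasing to the left of $T(\mu)$ and nondecreasing to the right. This proves i).

*Step 3: identification of the loss.* Let $T=T_\rho$, fix $v<0<u$, and put $w=|\psi(v)|/\psi(u)$. By Step 2, the point $0$ minimizes the $\widetilde\rho$-risk of $\delta_v+w\delta_u$. By (F2), it is the unique minimizer for $\delta_v+w\delta_u+\varepsilon\delta_0$.

Approximate the masses by rationals. For each approximation, $T_\rho$ minimizes both the $\rho$-risk and the $\widetilde\rho$-risk. By (F1), the point $0$ therefore also minimizes the $\rho$-risk of the limit. Letting $\varepsilon\downarrow0$ gives, for all real $h$,

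$$\psi(u)[\rho(v+h)-\rho(v)]+|\psi(v)|[\rho(u+h)-\rho(u)]\ge0.$$

Integrate over $u\in(0,b)$ and $v\in(a,0)$, divide by $h$, and let $h\to0$ from each side. By continuity of $\rho$,

$$\widetilde\rho(a)\rho(b)=\widetilde\rho(b)\rho(a)\qquad\text{for all }a<0<b.$$

Thus $\rho$ is a positive multiple of $\widetilde\rho$, which proves ii). □

### A.4. Proof of Theorem 3.3

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$N=m-1,\qquad z_k=\frac{2k-N}{\sqrt N},\qquad x(s)=\frac12\Big(1+\frac s{\sqrt N}\Big).$$

At $x(s)$, the weight of $Y_{k+1}$ is $P(\xi=k)$, where $\xi$ is binomial with parameters $N$ and $x(s)$. For fixed $s$, the law of $z_\xi$ tends to $\mathcal N(s,1)$, and the largest single weight tends to zero.

**Part i).** *Step 1: a tie between separated minimizers.* Suppose that every finitely supported measure had a quasi-convex risk. Each risk would be nonincreasing up to its smallest minimizer and nondecreasing afterwards. This implies (A.2), and Lemma A.2 would make $\rho$ tilted convex. Hence there are $\mu$ and $c$ such that both

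$$\ell_-=\min_{\theta\le c}R_\mu(\theta)\qquad\text{and}\qquad\ell_+=\min_{\theta\ge c}R_\mu(\theta)$$

are smaller than $R_\mu(c)$.

Adding mass at a point attaining $\ell_+$ leaves $\ell_+$ unchanged and does not decrease $R_\mu(c)$. It raises $\ell_-$ continuously to infinity. We may thus assume that

$$\ell_+<\ell_-<R_\mu(c).\tag{A.5}$$

Let $a$ be the smallest atom, so that $a<c$. The derivative $\rho'$ is positive on some open interval in $(0,\infty)$. Add small masses on a fine finite grid to the right of $a$, so that (A.5) persists and, for each $\theta\in[a,c]$, some atom $y$ satisfies $\rho'(y-\theta)>0$.

Now let $t\in[a,c)$ attain $\ell_-$, and add mass at $t$ until $\ell_+=\ell_-$. After normalization, $\mu$ is a probability measure with the following properties:

- $t$ is a minimizer of $R_\mu$, and the only one in $(-\infty,c]$;
- there is another minimizer $t'>c$;
- $\mu$ has an atom at $t$ and an atom $y'$ with $\rho'(y'-t)>0$.

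Since $\rho'(0)=0$ and $\rho(t-t')>0$, the measure $\sigma=\delta_t+\eta\delta_{y'}$ satisfies, for small $\eta>0$,

$$R_\sigma(t')>R_\sigma(t),\qquad R_\sigma'(t)<0.\tag{A.6}$$

*Step 2: a unimodal profile.* Let $v_1<\dots<v_q$ be the atoms of $\mu$, and put $\nu=\sigma-(1+\eta)\mu$, which has total mass zero. For $2\le l\le q$, consider the intervals of standard normal probability $\mu([v_l,\infty))$. The symmetric ones are strictly nested. As an interval $I$ moves to the right with its probability fixed, $\int_Iz\varphi(z)\,dz$ increases continuously, and it vanishes at the symmetric position. For small $\varepsilon>0$, we can therefore choose strictly nested intervals $I_2\supset\dots\supset I_q$ with

$$\int_{I_l}\varphi(z)\,dz=\mu([v_l,\infty)),\qquad\int_{I_l}z\varphi(z)\,dz=\varepsilon\nu([v_l,\infty)).$$

The step function $g=v_1+\sum_{l\ge2}(v_l-v_{l-1})\mathbb I_{I_l}$ is unimodal. Let $\mu_s$ be the image of $\mathcal N(s,1)$ under $g$. Then $\mu_s=\mu+\varepsilon s\nu+O(s^2)$, with all terms supported on the atoms of $\mu$. Up to a positive factor, the risk of $\mu_s$ is

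$$R_s=R_\mu+\varepsilon sR_\sigma+O(s^2),$$

where the error is bounded in $C^1$ on compact intervals.

*Step 3: the valley.* We claim that all minimizers of $R_s$ exceed $t$ when $s\ne0$ is small. Otherwise there are minimizers $\theta_s\le t$ along a sequence $s\to0$, and $\theta_s\to t$ by (F1).

If $s<0$, then (A.6) gives the contradiction

$$R_s(\theta_s)-R_s(t')\ge\varepsilon|s|\,[R_\sigma(t')-R_\sigma(t)+o(1)]>0.$$

If $s>0$, then (A.6) shows that $R_s-R_\mu$ has a negative derivative on a fixed neighborhood of $t$. Since $t$ minimizes $R_\mu$, we have $R_s(\theta)>R_s(t)$ for $\theta<t$ in this neighborhood, and $R_s'(t)<0$. This is again a contradiction.

Fix small $s_1<0<s_2$. Move the right endpoints of the $I_l$ slightly, so that $\mu_0$ becomes $(\mu+\varepsilon'\delta_t)/(1+\varepsilon')$. For small $\varepsilon'>0$, the intervals remain nested, and by (F1) all minimizers at $s_1$ and $s_2$ still exceed $t$. By (F2), $t$ is now the unique minimizer at $s=0$.

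Take $Y_{k+1}=g(z_k)$. The local measure at $x(s)$ converges to $\mu_s$. By (F1), the points $x(s_1)<x(0)<x(s_2)$ form a valley of the fit for all large $m$.

**Part ii).** Put $F_A(s)=\int_Ae^{sz}\varphi(z)\,dz$ and $O=\{|z|>L\}$. Choose $L>\kappa+1$ so large that $F_O(0)<F_{[j,j+1/2]}(0)$ for $j=1,\dots,\kappa$. For $0\le a\le\frac12$,

$$\frac{F_{[j,j+a]}(s)}{F_O(s)}\le\frac{a}{\Phi(-L)}\,e^{-(L-\kappa-1)|s|}.$$

The supremum of this ratio over $s$ is attained and is continuous in $a$. It equals $0$ at $a=0$ and exceeds $1$ at $a=\frac12$. Choose $I_j=[j,j+a_j]$, with $0<a_j<\frac12$, for which it equals $1$. Let $s_j$ be a maximizer.

The function $M=(\log F_O)'$ is an increasing bijection of $\mathbb R$. At any maximizer $s$ of the $j$-th ratio,

$$M(s)=(\log F_{I_j})'(s)\in I_j.$$

Define $s_j'$ by $M(s_j')=j+\frac34$ for $j=0,\dots,\kappa$. Then

$$s_0'<s_1<s_1'<\dots<s_\kappa<s_\kappa'.$$

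At each $s_j'$, the value of $F_O$ is strictly larger than that of every $F_{I_i}$. At $s_j$, we have $F_{I_j}=F_O>F_{I_i}$ for $i\ne j$. Enlarge the $I_j$ slightly, so that $F_{I_j}$ becomes strictly largest at $s_j$ while the other strict inequalities persist.

Set $Y_{k+1}=0$ when $z_k\in O$. On the remaining indices, start at $\Lambda$ and increase by $\Lambda$ at each step, except between two indices whose $z_k$ lie in the same $I_j$. This sequence is unimodal. For all large $m$, the strictly heaviest response value is $0$ at each $x(s_j')$, and it is the value on $I_j$ at $x(s_j)$.

Fix such an $m$ and one of these evaluation points. Let $w_v$ be the total weight of the value $v$, and let $v^*$ be the heaviest value. If $v$ is a response value nearest to $\theta$, then the local risk satisfies

$$R(\theta)\ge(1-w_v)\min_\pm\rho(\pm\Lambda/2),\qquad R(v^*)\le(1-w_{v^*})\max_\pm\rho(\pm m\Lambda).$$

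By the assumption on $\rho$, for large $\Lambda$ every minimizer has $v^*$ as its only nearest value. The fit is thus below $\Lambda/2$ at all $x(s_j')$ and above $\Lambda/2$ at all $x(s_j)$. It has at least $\kappa$ peaks. □

### A.5. Proof of Theorem 3.4

Sufficiency in both parts follows from Theorem 3.1, with $\mu_i=\delta_{Y_i}$ and the weights $W(x,X_i)$.

**Necessity in i).** Suppose that $A=[W(x_i,z_j)]$ has a negative determinant and has the smallest possible size $k$, where $2\le k\le r$. Its proper minors are nonnegative, so $(-1)^{i+j}(A^{-1})_{ji}\le0$. Put $b_i=(-1)^i$ and $a=A^{-1}b$. Since $A^{-1}$ has no zero row, $(-1)^ja_j<0$ for all $j$.

Let $y_j=1$ for odd $j$ and $y_j=0$ for even $j$. Then $S_{1/2}(\delta_{y_j})$ has the sign of $a_j$. Take $n_j$ copies of $(z_j,y_j)$, where $n_j/N\to a_j/S_{1/2}(\delta_{y_j})$ as $N\to\infty$. We obtain

$$N^{-1}S_{1/2}(\widehat\mu_{x_i})\longrightarrow(Aa)_i=(-1)^i.$$

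By (3.1), for large $N$ the fit has a zigzag of length $k$ that starts low. The data consist of $k$ constant blocks, and all their zigzags of length $k$ start high. The smoother is therefore not $r$-faithful.

**Necessity in ii).** By part i), it suffices to show that $\rho$ is tilted convex. If it is not, Lemma A.2 gives samples $\mu,\mu'$ that violate (A.2). We first make the violation stable.

- If $T_\rho(\mu+\mu')$ is too small, add a small rational mass to $\mu$ at $T_\rho(\mu+\mu')$.
- If it is too large, add small rational masses to $\mu$ at $T_\rho(\mu)$ and to $\mu'$ at $T_\rho(\mu')$.

By (F1) and (F2), the strict violation now holds for every choice of minimizers. It therefore survives small changes of the masses. Multiply both measures by a common integer to make them samples again.

By (H4), there is $d>0$ with $K(d)>0$ and with $\omega=K(2d)/K(0)$ as small as we wish. If $\{K>0\}$ is unbounded, take $d$ large in this set. Otherwise take $d$ in this set and larger than half its supremum.

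Place $\mu$ at $-d$ and $\mu'$ at $d$. The local measures at $x=-d,0,d$ are proportional to

$$\mu+\omega\mu',\qquad\mu+\mu',\qquad\omega\mu+\mu'.$$

For small $\omega$, the fit has a valley in the first case and a peak in the second. Ordering the responses as in Section A.3 gives data with no valley, respectively no peak. Hence the smoother is not 3-faithful. When $K$ is continuous, stability also allows the tied design points to be separated. □
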